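\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bx}{\boldsymbol{x}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Power-law priors in the Stacy family: a short proof by log-concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Objective priors are often improper, so the posteriors they produce have to be
checked for integrability. For the Stacy, or generalized gamma, family, Ramos,
Rodrigues, Ramos, Dey and Louzada reduced this check to five conditions on the
power-law exponents of the prior. Here we give a short, self-contained proof of
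their theorem. On the logarithmic scale the sampling density is log-concave, so
it lies between a box and a two-sided exponential. This bounds the integrated
likelihood by powers of one quantity, the height of the density, and only
integrals of powers remain. The proof covers necessity, sufficiency, the
one-sided versions of both, and the posterior moments. The criteria for the
Gamma, Nakagami and Weibull submodels follow in a few lines.
\end{abstract}

\noindent\textbf{Keywords:} Bayesian inference; log-concavity; objective prior;
posterior propriety; power law.

\section{Introduction}

When no expert opinion is to be used, a Bayesian analysis commonly starts from a
prior given by a formal rule, such as a Jeffreys or reference prior \cite{kass}.
These priors often have infinite mass, and the posterior may then fail to exist.
Its existence is usually settled one model at a time; see, for example, Northrop
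and Attalides \cite{northrop}.

The problem is a real one in the family of Stacy \cite{stacy}. Ramos and Louzada
\cite{rl} and Ramos et al.\ \cite{r2017} found that several standard rules give
improper posteriors there. Ramos, Rodrigues, Ramos, Dey and Louzada \cite{source}
then observed that the usual priors behave like powers at $0$ and at $\infty$,
and determined exactly which exponents give a proper posterior
\cite[Theorems 2.13--2.15]{source}.

Their proof, the only one we know, follows the method of \cite{rl,r2017}. The
scale parameter is integrated out in closed form. What remains is handled with
five pairs of asymptotic relations quoted from \cite{r2017}, for two functions of
the power means of the data, for $\Gamma(n\phi)/\Gamma(\phi)^n$, and for the
lower and upper incomplete gamma functions. Four double integrals are estimated
for sufficiency and four cases for necessity, and a separate computation excludes
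the other priors on the scale. Our theorem numbers and comparisons refer to the
arXiv version of \cite{source}; we have not examined the proofs in the journal
version.

In this paper we prove the same theorems without evaluating the integrated
likelihood and without any of those relations. We show instead that it is
controlled by the single variable
\[
t=\alpha\min(\phi,\sqrt{\phi}),
\]
where $\alpha$ and $\phi$ are the shape parameters. Up to constants, it is at
most $t^p$ for every $p\le n-1$, and at least $t^{n-1}$ for small $t$.
Sufficiency is then a matter of choosing $p$, and necessity of taking $t$ as a
coordinate. The only asymptotic fact needed about the gamma function is
Stirling's formula, which the proof of the main theorem uses once.

The criteria belong to \cite{source}, and our contribution is the proof. Several
of its ingredients are known. The location-scale form of the model on the
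logarithmic scale is classical \cite{prentice}, and Jones and Noufaily
\cite{jones} study lifetime models that are log-concave on that scale.
Exponential envelopes for log-concave densities are standard; see Devroye
\cite{devroye}. We prove the crude version that we need. The height of a density
at its mode appears in necessary conditions for propriety, for other models, in
Rubio and Steel \cite[Theorem 1]{rubio}. From \cite{rl,source} we keep the
division of the parameter space at $\alpha=1$ and $\phi=1$.

Section 2 states the bounds on the integrated likelihood and the criteria that
follow from them. Section 3 illustrates the main criterion on three objective
priors, and Section 4 is a short discussion. The complete proof of the main
result, Theorem \ref{main}, is the paragraph that follows it together with
Appendix A.

\section{The general model}

The Stacy density with parameter $\bt=(\phi,\mu,\alpha)\in(0,\infty)^3$ is
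\[
f(x|\bt)=\frac{\alpha}{\Gamma(\phi)}\,\mu^{\alpha\phi}x^{\alpha\phi-1}
e^{-(\mu x)^\alpha},\qquad x>0.
\]
It reduces to the Gamma for $\alpha=1$, the Nakagami for $\alpha=2$ and the
Weibull for $\phi=1$. Given observations $x_1,\dots,x_n>0$ and a prior
$\pi(\bt)$, the posterior is proper when
\[
d(\bx)=\int \pi(\bt)\prod_{i=1}^n f(x_i|\bt)\,d\bt<\infty .
\]
All integrands below are measurable and nonnegative, so we use Tonelli's theorem
freely. As in \cite{source}, the factors $\pi(\mu)$, $\pi(\alpha)$ and
$\pi(\phi)$ of a prior are distinguished by their arguments.

\begin{definition}
We write $F\lesssim G$ if $F\le CG$ for a constant $C>0$, and $F\asymp G$ if
$F\lesssim G$ and $G\lesssim F$. The constant may depend on the data and on fixed
exponents, but not on the unknown parameters. A relation holds \emph{at $0$}, or
\emph{at $\infty$}, if it holds on some neighborhood of that point.
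\end{definition}

\begin{definition}
A function $w$ on $(0,\infty)$ \emph{has exponents} $(a_0,a_\infty)$ if it is
positive and locally integrable, $w(s)\asymp s^{a_0}$ at $0$, and
$w(s)\asymp s^{a_\infty}$ at $\infty$.
\end{definition}

We pass to the logarithmic scale. Put $v=\log\mu$, $y_i=\log x_i$ and
$R=\max_i y_i-\min_i y_i$. Thus $R>0$ means that the observations are not all
equal. We have $x_if(x_i|\bt)=g(v+y_i)$, where
\begin{equation}\label{g}
g(z)=g_{\alpha,\phi}(z)=\frac{\alpha}{\Gamma(\phi)}
\exp\left(\phi\alpha z-e^{\alpha z}\right)
\end{equation}
is the probability density of $\log(\mu X)$. Define
\[
L(v)=\prod_{i=1}^n g(v+y_i),\qquad
K_k(\alpha,\phi)=\int_{\R}e^{(k+1)v}L(v)\,dv,\qquad K=K_{-1}.
\]
For the prior $\pi(\bt)=\mu^k\pi(\alpha)\pi(\phi)$ this gives
\begin{equation}\label{d}
d(\bx)=\frac{1}{x_1\cdots x_n}\int_0^\infty\!\!\int_0^\infty
\pi(\alpha)\pi(\phi)K_k(\alpha,\phi)\,d\alpha\,d\phi .
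\end{equation}
The next proposition contains all that we need to know about the likelihood.

\begin{proposition}\label{bounds}
Let $t=\alpha\min(\phi,\sqrt\phi)$.
\begin{itemize}
\item[i)] There is an $\varepsilon>0$ such that $K\gtrsim t^{n-1}$ on
$\{t\le\varepsilon\}$.
\item[ii)] If $R>0$, then for each real $p\le n-1$ we have $K\lesssim t^p$ on
$(0,\infty)^2$.
\item[iii)] If $k\ne-1$, then for each $b>0$ we have
$K_k\gtrsim(\alpha\phi)^n e^{|k+1|/\alpha}$ on $(0,b]^2$.
\item[iv)] If $n\alpha\phi\le-k-1$, then $K_k=\infty$.
\end{itemize}
\end{proposition}
\begin{proof} This is proved in Appendix \ref{A1}. \end{proof}

We first read off the two-parameter criteria \cite[Theorems 2.9 and
2.12]{source}. The general case does not depend on them.

\subsection{Case of known $\alpha$}

\begin{theorem}
Fix $\alpha$ and let $R>0$. Consider the prior $\pi(\mu)\pi(\phi)$, where
$\pi(\mu)\asymp\mu^k$ and $\pi(\phi)$ has exponents $(r_0,r_\infty)$. The
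posterior is proper exactly when $k=-1$ and $n>-r_0$, or $k>-1$ and $n>-r_0-1$.
Then $E[\phi^r\mu^j|\bx]<\infty$ for all $r,j\ge0$.
\end{theorem}

\begin{proof}
We must decide when $\int\pi(\phi)K_k\,d\phi<\infty$. Item iv) of Proposition
\ref{bounds} excludes $k<-1$. By items i) and ii), $K$ is bounded,
$K\asymp\phi^{n-1}$ at $0$, and $K$ decays faster than any power at $\infty$.
This settles $k=-1$. For $k>-1$ put $\delta=(k+1)/(n\alpha)$. By \eqref{g},
\[
K_k(\alpha,\phi)=e^{-\alpha\delta\sum_i y_i}
\left(\frac{\Gamma(\phi+\delta)}{\Gamma(\phi)}\right)^{n}K(\alpha,\phi+\delta).
\]
The ratio of gamma functions is $\lesssim\phi$ on $(0,1]$ and
$\lesssim\phi^\delta$ on $[1,\infty)$. So $K_k$ is again bounded and decays
faster than any power, and with item iii) we get $K_k\asymp\phi^n$ at $0$. This
settles $k>-1$. Increasing $k$ or $r_0$ preserves the criterion, which gives the
moments.
\end{proof}

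\subsection{Case of known $\phi$}

\begin{theorem}
Fix $\phi$ and let $R>0$. Consider the prior $\pi(\mu)\pi(\alpha)$, where
$\pi(\mu)\asymp\mu^k$ and $\pi(\alpha)$ has exponents $(q_0,q_\infty)$. The
posterior is proper exactly when $k=-1$ and $n>-q_0$. Then
$E[\alpha^q|\bx]<\infty$ for all $q\ge0$, while $E[\mu|\bx]=\infty$.
\end{theorem}

\begin{proof}
Item iii) of Proposition \ref{bounds} excludes $k\ne-1$, since
$\alpha^{n+q_0}e^{|k+1|/\alpha}$ is not integrable at $0$. By items i) and ii),
$K$ is bounded, $K\asymp\alpha^{n-1}$ at $0$, and $K$ decays faster than any
power at $\infty$. This gives the criterion. For the moments, apply it to the
prior multiplied by $\alpha^q$ or by $\mu$.
\end{proof}

\subsection{General case with all three parameters unknown}

Sufficiency needs only upper bounds on the prior, and necessity only lower
bounds.

\begin{theorem}\label{suff}
Let $R>0$ and $\pi(\bt)\lesssim\mu^{-1}\pi(\alpha)\pi(\phi)$, where $\pi(\alpha)$
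and $\pi(\phi)$ are locally integrable and
\[
\pi(\alpha)\lesssim\alpha^{q_0},\ \ \pi(\phi)\lesssim\phi^{r_0}\ \text{ at }0,
\qquad
\pi(\alpha)\lesssim\alpha^{q_\infty},\ \ \pi(\phi)\lesssim\phi^{r_\infty}\
\text{ at }\infty .
\]
The posterior is proper provided that
\begin{equation}\label{cond}
q_\infty<r_0,\qquad 2r_\infty+1<q_0,\qquad n>-q_0,\qquad n>-r_0 .
\end{equation}
\end{theorem}
\begin{proof} This is proved in Appendix \ref{A2}. \end{proof}

\begin{theorem}\label{nec}
Let $\pi(\alpha)$ and $\pi(\phi)$ be positive. For every sample, the posterior is
improper in each of the following situations.
\begin{itemize}
\item[i)] $\pi(\bt)\gtrsim\mu^k\pi(\alpha)\pi(\phi)$ for $b_0<\phi<b_1$, where
$0\le b_0<b_1<\infty$, and
\begin{itemize}
\item[(a)] $k<-1$; or
\item[(b)] $k>-1$ and $\pi(\alpha)\gtrsim\alpha^{q_0}$ at $0$ for some
$q_0\in\R$; or
\item[(c)] $k>-1$, $b_0=0$, and $\pi(\phi)\gtrsim\phi^{r_0}$ at $0$ with
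$n\le-r_0-1$.
\end{itemize}
\item[ii)] $\pi(\bt)\gtrsim\mu^{-1}\pi(\alpha)\pi(\phi)$, and
\begin{itemize}
\item[(a)] $\pi(\phi)\gtrsim\phi^{r_0}$ at $0$ and
$\pi(\alpha)\gtrsim\alpha^{q_\infty}$ at $\infty$, with $q_\infty\ge r_0$ or
$n\le-r_0$; or
\item[(b)] $\pi(\alpha)\gtrsim\alpha^{q_0}$ at $0$ and
$\pi(\phi)\gtrsim\phi^{r_\infty}$ at $\infty$, with $2r_\infty+1\ge q_0$ or
$n\le-q_0$.
\end{itemize}
\end{itemize}
\end{theorem}
\begin{proof} This is proved in Appendix \ref{A3}. \end{proof}

Together they give the main theorem of \cite{source}, numbered 2.15 there.

\begin{theorem}\label{main}
Let $R>0$ and $\pi(\bt)=\pi(\mu)\pi(\alpha)\pi(\phi)$, where
$\pi(\mu)\asymp\mu^k$, $\pi(\alpha)$ has exponents $(q_0,q_\infty)$ and
$\pi(\phi)$ has exponents $(r_0,r_\infty)$. The posterior is proper if and only
if $k=-1$ and \eqref{cond} holds.

In that case, for $q,r\ge0$ and $j\in\R$, the prior $\alpha^q\phi^r\mu^j\pi(\bt)$
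gives a proper posterior, that is, $E[\alpha^q\phi^r\mu^j|\bx]<\infty$, if and
only if
\begin{equation}\label{mom}
j=0\qquad\text{and}\qquad 2(r+r_\infty)+1-q_0<q<r+r_0-q_\infty .
\end{equation}
For arbitrary real $q$ and $r$, the criterion is \eqref{mom} together with
$n>-q_0-q$ and $n>-r_0-r$.
\end{theorem}

\begin{proof}
Theorem \ref{suff} gives sufficiency. Conversely, item i) of Theorem \ref{nec}
forces $k=-1$, and item ii) then forces \eqref{cond}. Multiplying the prior by
$\alpha^q\phi^r\mu^j$ adds $j$ to $k$, adds $q$ to $q_0$ and $q_\infty$, and adds
$r$ to $r_0$ and $r_\infty$. The criterion for the new prior is therefore
\eqref{mom} together with $n>-q_0-q$ and $n>-r_0-r$. When $q,r\ge0$, these last
two inequalities follow from \eqref{cond}.
\end{proof}

\begin{remark}
Two of our hypotheses are implicit in the statements of \cite{source}, and
neither can be dropped. Local integrability is weaker than the continuity assumed
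in \cite[Proposition 2.6]{source}. It is necessary because the likelihood is
continuous and positive. The condition $R>0$ is a hypothesis of the asymptotic
relations in the appendix of \cite{source}.

Our proof also settles the case $R=0$, which includes $n=1$. There
$K=\int g^n\le(\max g)^{n-1}$, so \eqref{scale} and \eqref{lower} below give
$K\asymp t^{n-1}$ everywhere, and \eqref{d} is comparable to a product of two
integrals. Theorem \ref{nec} still excludes $k\neq-1$. Hence for $R=0$ a prior as
in Theorem \ref{main} gives a proper posterior if and only if
\[
k=-1\qquad\text{and}\qquad\max(q_\infty,\,2r_\infty+1)<-n<\min(q_0,\,r_0).
\]
These inequalities are strictly stronger than \eqref{cond}.
\end{remark}

\section{Some objective priors and their exponents}

We recover three of the applications in \cite[Section 3]{source}. Let $\psi'$ be
the trigamma function and put
\[
A(\phi)=\phi^2\psi'(\phi)^2-\psi'(\phi)-1,\qquad
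B(\phi)=\phi^2\psi'(\phi)+\phi-1 .
\]
Both are positive, being $\mu^2$ times principal minors of the Fisher information
matrix. Jeffreys' first rule, the Jeffreys prior and the reference prior for the
ordering $(\phi,\alpha,\mu)$ are given in \cite{source} as
\[
\pi_F(\bt)=\frac1{\mu\alpha\phi},\qquad
\pi_J(\bt)=\frac{\sqrt{A(\phi)}}{\mu},\qquad
\pi_{\mathrm{ref}}(\bt)=\frac1{\mu\alpha}\sqrt{\frac{A(\phi)}{B(\phi)}} .
\]

\begin{corollary}
The priors $\pi_F$ and $\pi_J$ give improper posteriors for every sample. If
$R>0$, then $\pi_{\mathrm{ref}}$ gives a proper posterior, under which $\alpha$,
$\phi$ and $\mu$ all have infinite mean.
\end{corollary}

\begin{proof}
By \cite[Section 6.4]{as}, $\psi'(\phi)=\phi^{-2}+\zeta(2)+O(\phi)$ at $0$, and
$\psi'(\phi)=\phi^{-1}+\frac12\phi^{-2}+\frac16\phi^{-3}+O(\phi^{-5})$ at
$\infty$. Hence $A\to\zeta(2)-1$ and $B\sim\phi$ at $0$, while
$A\sim1/(12\phi^2)$ and $B\sim2\phi$ at $\infty$. So $q_\infty=r_0=-1$ for
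$\pi_F$ and $q_\infty=r_0=0$ for $\pi_J$, and Theorem \ref{nec} applies. For
$\pi_{\mathrm{ref}}$ we have $q_0=q_\infty=-1$, $r_0=-\frac12$ and
$r_\infty=-\frac32$. These satisfy \eqref{cond}, since $R>0$ implies $n\ge2$.
Condition \eqref{mom} becomes $j=0$ and $2r-1<q<r+\frac12$, which fails for each
of the three means.
\end{proof}

\section{Discussion}

The proof shows where the conditions come from. The variable $t$ is, up to
constants, the reciprocal of the spread of $\log X$, and two distinct
observations make large values of $t$ negligible. The region where $t$ is small
reaches out to $\alpha=\infty$ under a curve $\alpha\phi=\varepsilon$, and to
$\phi=\infty$ along a curve $\alpha\sqrt\phi=\varepsilon$. Integrability along
these two arms gives the first two inequalities in \eqref{cond}, and
integrability across them gives the last two.

Items i) and ii) of Proposition \ref{bounds} use the form of the Stacy density
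only to compute its height. With the height in place of $t$, they hold for every
positive log-concave density on $\R$. They can therefore be applied to other
log-concave location families with unknown scale and shape.

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{bounds}}\label{A1}

By \eqref{g}, $\log g$ is concave and tends to $-\infty$ at both ends of $\R$.
The mode $m$ satisfies $e^{\alpha m}=\phi$, so the height of $g$ is
$h=\alpha\phi^\phi e^{-\phi}/\Gamma(\phi)$. The ratio $h/t$ is a positive
continuous function of $\phi$ alone. It tends to $1$ at $0$ because
$\phi\Gamma(\phi)=\Gamma(1+\phi)$, and to $(2\pi)^{-1/2}$ at $\infty$ by
Stirling's formula. Hence $h\asymp t$.

Let $\ell$ be the length of the interval $I=\{z:g(z)\ge h/e\}$. Then
\begin{equation}\label{env}
\frac he\,\mathbf 1_I(z)\le g(z)\le h\,e^{1-|z-m|/\ell}.
\end{equation}
Only the upper bound for $|z-m|>\ell$ needs a reason. On either side of $m$, the
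function $\log g$ has fallen by at least $1$ at distance $\ell$, so by concavity
it has fallen by at least $|z-m|/\ell$ at $z$. Integrating \eqref{env} gives
$h\ell/e\le1\le2eh\ell$, and therefore
\begin{equation}\label{scale}
1/\ell\asymp h\asymp t .
\end{equation}

i) If $\ell\ge R$, the values of $v$ that put every $v+y_i$ in $I$ form an
interval of length $\ell-R$. Thus
\begin{equation}\label{lower}
K\ge(h/e)^n(\ell-R).
\end{equation}
By \eqref{scale}, $\ell\ge2R$ when $t$ is small enough, and then
$K\gtrsim h^n\ell\asymp t^{n-1}$.

ii) Here $n\ge2$. For each $v$, some $v+y_i$ is at distance at least $R/2$ from
$m$. Bound that factor of $L(v)$ by \eqref{env}, keep one other factor, and bound
the rest by $h$. This gives
\[
L(v)\le h^{n-1}e^{1-R/(2\ell)}\sum_{i=1}^n g(v+y_i).
\]
The sum has integral $n$. By \eqref{scale}, $K\lesssim t^{n-1}e^{-ct}$ for some
$c>0$. The claim follows because $t^{n-1-p}e^{-ct}$ is bounded when $p\le n-1$.

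iii) Let $\alpha,\phi\le b$ and $|v|\le1/\alpha$. The numbers $\alpha(v+y_i)$ are
then bounded, and $1/\Gamma(\phi)=\phi/\Gamma(1+\phi)\gtrsim\phi$. So \eqref{g}
gives $L(v)\gtrsim(\alpha\phi)^n$, and
\[
K_k\gtrsim(\alpha\phi)^n\int_{-1/\alpha}^{1/\alpha}e^{(k+1)v}\,dv
\gtrsim(\alpha\phi)^ne^{|k+1|/\alpha}.
\]

iv) As $v\to-\infty$, the integrand of $K_k$ is asymptotic to a positive multiple
of $e^{(k+1+n\alpha\phi)v}$, which is at least $1$ for $v\le 0$. \qed

\subsection{Proof of Theorem \ref{suff}}\label{A2}

It suffices to show that \eqref{d} is finite for $k=-1$. Split the integral at
$\alpha=1$ and $\phi=1$, and use $K\lesssim t^p$ with a separate $p\le n-1$ on
each piece. Since $t^p=\alpha^p\phi^p$ for $\phi<1$ and $t^p=\alpha^p\phi^{p/2}$
for $\phi>1$, each piece is bounded by an integral in $\alpha$ times an integral
in $\phi$.
\[
\begin{array}{c|c|c|c}
\text{piece}&\alpha\text{-integral is finite if}&\phi\text{-integral is finite if}
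&\text{choice of }p\\ \hline
\alpha<1,\ \phi<1& p>-1-q_0      & p>-1-r_0       & n-1\\
\alpha>1,\ \phi<1& p<-1-q_\infty & p>-1-r_0       & -1-r_0+\eta\\
\alpha<1,\ \phi>1& p>-1-q_0      & p<-2-2r_\infty & -1-q_0+\eta\\
\alpha>1,\ \phi>1& p<-1-q_\infty & p<-2-2r_\infty & -1/\eta
\end{array}
\]
By \eqref{cond}, for small $\eta>0$ each choice is at most $n-1$ and satisfies
both inequalities in its row. \qed

\subsection{Proof of Theorem \ref{nec}}\label{A3}

i) Up to a constant, $d(\bx)$ is at least the part of \eqref{d} with
$b_0<\phi<b_1$. In case (a), item iv) of Proposition \ref{bounds} makes the
integrand infinite on a set of positive measure. In the other cases use item iii)
with $b=b_1$. In case (b), $\alpha^{n+q_0}e^{(k+1)/\alpha}$ is not integrable at
$0$. In case (c), $\phi^{n+r_0}$ is not integrable at $0$.

ii) We use $K\gtrsim t^{n-1}$ on $\{t\le\varepsilon\}$. In case (a), restrict
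\eqref{d} to $\alpha>T$ and $\alpha\phi<\varepsilon$. For large $T$, the lower
bounds on the prior hold there and $t=\alpha\phi$. Substituting $\phi=t/\alpha$
gives
\[
d(\bx)\gtrsim\int_T^\infty\alpha^{q_\infty-r_0-1}\,d\alpha
\int_0^\varepsilon t^{n+r_0-1}\,dt,
\]
which is infinite if $q_\infty\ge r_0$ or $n\le-r_0$. In case (b), restrict in
the same way to $\phi>T$ and $t=\alpha\sqrt\phi<\varepsilon$. Substituting
$\alpha=t/\sqrt\phi$ gives
\[
d(\bx)\gtrsim\int_T^\infty\phi^{r_\infty-(q_0+1)/2}\,d\phi
\int_0^\varepsilon t^{n+q_0-1}\,dt,
\]
which is infinite if $2r_\infty+1\ge q_0$ or $n\le-q_0$. \qed

\end{document}
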